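# Contact Points of Uplink and Downlink Rate Regions for Wireless Multiuser OFDM Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ergodic rate region of an orthogonal frequency division multiplexing (OFDM) downlink is the union of the uplink regions obtained by splitting its power budget among the users. This paper asks how many points one such uplink region shares with the downlink boundary. Channel knowledge is perfect, and the gains have a joint density and finite logarithmic moments. There is always at least one contact point. For two users there is exactly one if the conditional density of each natural log-gain, given the other, is at most 1. This constant is sharp for every pair of independent fading laws once the mean gains may vary across subcarriers. For Nakagami-$m$ fading the dividing line lies between $m=6$ and $m=7$. With dependent users, the contact set can be homeomorphic to any nonempty compact subset of the real line. For any number of independent Rayleigh, Nakagami, or log-normal users, the contact point is unique if the statistics are the same on all subcarriers. Without the last condition, uniqueness can fail for twelve Rayleigh users. The Shannon capacity regions, in contrast, have exactly one contact point whenever the users' gains are almost surely distinct.**

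***Index Terms*—ergodic rate region, fading, OFDM, uplink-downlink duality, water-filling.**

## I. Introduction

Uplink and downlink transmissions over reciprocal fading channels differ in who owns the power. Each uplink terminal has its own budget, while a downlink access point may divide one budget as it likes. The downlink rate region is therefore the union of the uplink regions over all divisions. If each uplink region reaches the downlink boundary exactly once, an efficient operating point can be specified simply by giving every user a share of the power. If it does so several times, the same shares are consistent with different efficient schedules.

Optimal orthogonal scheduling over fading channels is well understood [1], [4], [5]. Wang and Giannakis [1] showed that the boundary of the ergodic OFDM region is attained by greedy water-filling, which gives each subcarrier to a single winner. In their two-user tests, they also observed one point of contact per uplink region [1, Sec. V]. For Shannon capacity regions, duality is due to Jindal, Vishwanath, and Goldsmith [2]; see [7] for OFDM. To our recollection, [2] shows that the contact point is unique for constant channels with distinct gains, and conjectures an ergodic counterpart, reporting it for two users only. We know of no earlier count of the contact points under orthogonal access.

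Convexity does not settle this count. In the usual uplink problem the rate weights are given, and the power prices solve a convex dual problem [3]. At a contact point the prices are all equal and the weights are unknown. The resulting equations need not be monotone, because raising every weight can lower every user's power.

This paper gives a sharp condition that excludes this effect for two users, and shows that without it the contact set can be an arc or a Cantor set. For any number of users, it proves uniqueness under independent fading whose law is common to all subcarriers and satisfies a shape condition. It also proves uniqueness for the Shannon regions under almost surely distinct gains, so the multiple contacts found here are caused by orthogonal access.

Several tools are borrowed. The lattice argument and the iteration of Section III are standard for maps with a substitutes property [8], [9]. Lai and El Gamal [6] used an ordering of water levels to study the equilibria of a different system, the water-filling game. The proof of Theorem 4 combines the marginal utilities of [3] with a largest-increment argument familiar from demand inversion [10]. Theorem 2 is in the spirit of Mas-Colell's result on equilibrium price sets [12], which it does not use.

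Section II gives the model, and Section III reduces the question to equations for the water levels. Section IV counts their solutions. Examples appear in Section V, conclusions in Section VI, and proofs in the Appendix.

## II. Modeling Preliminaries

Consider $J$ users and $K$ subcarriers. User $j$ has power gain $\gamma_{j,k}\in(0,\infty)$ and noise level $n_{j,k}:=1/\gamma_{j,k}$ on subcarrier $k$. Unless stated otherwise, two conditions are in force.

**oc-1)** The fading is stationary and ergodic, its realization $\boldsymbol\gamma$ is known at all terminals, and $\mathbb E\ln(1+\gamma_{j,k})<\infty$.

**oc-2)** For each $k$, the vector $(\gamma_{1,k},\dots,\gamma_{J,k})$ has a density.

As in [1], a policy assigns time fractions $\alpha_{j,k}(\boldsymbol\gamma)\ge0$ with $\sum_j\alpha_{j,k}\le1$, and powers $p_{j,k}(\boldsymbol\gamma)\ge0$. The average rate (in nats) and average power of user $j$ are

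$$\bar r_j=\mathbb E\sum_k\alpha_{j,k}\ln\Big(1+\frac{\gamma_{j,k}p_{j,k}}{\alpha_{j,k}}\Big),\qquad \bar P_j=\mathbb E\sum_kp_{j,k},\tag{1}$$

where a rate term is zero if $\alpha_{j,k}=0$. The uplink region $\mathcal C_U(\check{\boldsymbol P})$ consists of the nonnegative vectors dominated by the rates of a policy with $\bar{\boldsymbol P}\le\check{\boldsymbol P}$. The downlink region $\mathcal C_D(P)$ is defined in the same way under the single constraint $\mathbf 1^T\bar{\boldsymbol P}\le P$.

*Definition 1:* A *contact point* of the budget $\check{\boldsymbol P}>\mathbf 0$ is a vector in $\mathcal C_U(\check{\boldsymbol P})$ that maximizes $\boldsymbol\mu^T\bar{\boldsymbol r}$ over $\mathcal C_D(\mathbf 1^T\check{\boldsymbol P})$ for some nonzero $\boldsymbol\mu\ge\mathbf 0$.

Some results concern the model

$$\gamma_{j,k}=g_{j,k}\,e^{X_{j,k}}.\tag{2}$$

Here the *profile* $\{g_{j,k}>0\}$ is deterministic. For each $k$, the variables $X_{1,k},\dots,X_{J,k}$ are independent, with densities $f_j$ and cumulative distribution functions $F_j$ that do not depend on $k$. Dependence across subcarriers is arbitrary, since it does not affect the regions.

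*Notation:* Vector inequalities, including strict ones, hold in every coordinate. We write $\mathbf 1$ for the all-one vector, $1\{\cdot\}$ for an indicator function, $|I|$ for Lebesgue measure, and $[x]^+=\max(x,0)$. The index $k$ is dropped when one subcarrier is considered.

## III. Contact Points and Water Levels

### A. Greedy Water-Filling

Fix water levels $\boldsymbol w\ge\mathbf 0$, which are the rate weights divided by the power price. On each subcarrier, user $j$ has a candidate rate, a candidate power, and a link quality indicator:

$$r_j=[\ln(w_j\gamma_j)]^+,\qquad p_j=[w_j-n_j]^+,\qquad \varphi_j=\varphi(w_j,n_j):=w_jr_j-p_j=w_j\psi(r_j),\tag{3}$$

where $\psi(r):=r-1+e^{-r}$. The user is *active* if $\varphi_j>0$. The active user with the largest indicator wins the whole subcarrier and uses power $p_j$. By oc-2), ties among active users have probability zero. Let $\bar{\boldsymbol r}(\boldsymbol w)$ and $\bar{\boldsymbol P}(\boldsymbol w)$ be the averages (1) of this policy.

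Differentiating (3) gives $\partial\varphi_j/\partial w_j=r_j$ and $\partial\varphi_j/\partial\ln\gamma_j=p_j$. A user with level $w$ and indicator $t>0$ has

$$r=\psi^{-1}(t/w),\qquad p=p(w,t):=w(1-e^{-r}),\qquad q:=1+\frac tp=\frac{r}{1-e^{-r}}.\tag{4}$$

Thus $r$, $p/w$, and $q$ are increasing functions of $t/w$. Since $p=t/(q-1)$, the power $p(w,t)$ is increasing in both arguments.

### B. The Contact Equations

*Proposition 1:* The map $\boldsymbol w\mapsto\bar{\boldsymbol r}(\boldsymbol w)$ is a homeomorphism from the solution set of

$$\bar{\boldsymbol P}(\boldsymbol w)=\check{\boldsymbol P}\tag{5}$$

onto the set of contact points of $\check{\boldsymbol P}$. Moreover:

- **(P1)** $\bar{\boldsymbol P}$ is continuous, and $\mathbf 0\le\bar{\boldsymbol P}(\boldsymbol w)\le K\boldsymbol w$.
- **(P2)** $\bar P_j$ is nonincreasing in $w_i$ for $i\ne j$.
- **(P3)** $\mathbf 1^T\bar{\boldsymbol P}(\boldsymbol w)\to\infty$ as $\max_jw_j\to\infty$.
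- **(P4)** $\bar P_j$ is nondecreasing in $w_j$, and strictly increasing wherever it is positive.

*Proof:* See Appendix A. ∎

*Lemma 1:* For any map satisfying (P1)–(P3) and any $\check{\boldsymbol P}>\mathbf 0$, equation (5) has solutions $\boldsymbol w^-$ and $\boldsymbol w^+$ such that

$$\bar{\boldsymbol P}(\boldsymbol w)\ge\check{\boldsymbol P}\ \Rightarrow\ \boldsymbol w\ge\boldsymbol w^-,\qquad \bar{\boldsymbol P}(\boldsymbol w)\le\check{\boldsymbol P}\ \Rightarrow\ \boldsymbol w\le\boldsymbol w^+.$$

*Proof:* See Appendix B. ∎

A contact point therefore always exists. Call a pair of level vectors a *reversal* if

$$\boldsymbol w<\boldsymbol w'\quad\text{and}\quad\bar{\boldsymbol P}(\boldsymbol w')<\bar{\boldsymbol P}(\boldsymbol w).\tag{6}$$

For every budget strictly between these two power vectors, Lemma 1 gives $\boldsymbol w^-\le\boldsymbol w<\boldsymbol w'\le\boldsymbol w^+$. One reversal thus yields an open set of budgets with at least two contact points.

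When the contact point is unique, it can be computed without choosing a stepsize.

**Algorithm 1** *Water levels for prescribed power shares:*

1) **initialize** with any $\boldsymbol w\ge\mathbf 0$.
2) **repeat:** for all $j$ in parallel, replace $w_j$ by the root of $\bar P_j=\check P_j$, with the other levels held at their previous values.

*Proposition 2:* If $\check{\boldsymbol P}$ has exactly one contact point, Algorithm 1 converges to the solution of (5).

*Proof:* See Appendix B. ∎

## IV. The Number of Contact Points

### A. Two Users

When both levels rise, each user spends more power in the states that it keeps. The users also trade states, and the ratio of their powers at a tie depends on the common value of the indicator. If states with small indicators move one way and states with large indicators move the other way, both users can save power. A reversal needs enough probability near the ties for this saving to prevail. The next theorem gives the exact amount.

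*Theorem 1:* Let $J=2$.

a) Suppose that on every subcarrier the conditional density of $\ln\gamma_1$ given $\gamma_2$, and that of $\ln\gamma_2$ given $\gamma_1$, are at most 1. Then every budget has exactly one contact point.

b) Fix $f_1$ and $f_2$ in model (2). The contact point is unique for every $K$, every profile, and every budget if and only if $f_1\le1$ and $f_2\le1$ almost everywhere.

*Proof:* See Appendix C. ∎

The hypothesis of part a) is preserved by mixtures. It therefore covers independent Rayleigh fading multiplied by any shadowing independent of that fading, however the shadowing is correlated between the users. Without such a hypothesis, the contact set need not even be countable.

*Theorem 2:* For every nonempty compact $Z\subset\mathbb R$, there is a two-user, single-carrier channel and a budget whose set of contact points is homeomorphic to $Z$. The two gains, which may be dependent, have a bounded joint density with compact support in $(0,\infty)^2$.

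*Proof:* See Appendix D. ∎

### B. Any Number of Users

In model (2), let $h_j:=f_j/F_j$. This is the slope of the outage probability on a log-log plot, that is, the local diversity order. Consider the condition:

**(A1)** Each $f_j$ is positive and continuously differentiable on $\mathbb R$, and each $h_j$ is nonincreasing and log-concave.

This condition is invariant under increasing affine maps of the log-gain. For Nakagami-$m$ and log-normal fading, after such a map, we have respectively

$$\frac1{h(x)}=\int_0^1u^{m-1}\exp\big((1-u)e^x\big)\,du,\qquad \frac1{h(x)}=\int_0^\infty e^{xu-u^2/2}\,du.$$

Both integrands are increasing and log-convex in $x$, and so are the integrals. Hence (A1) holds for Rayleigh, Weibull, Nakagami, and log-normal fading with any parameters.

*Theorem 3:* In model (2), let $J$ be arbitrary, let (A1) hold, and let $g_{j,k}$ not depend on $k$. Then every budget has exactly one contact point. The map $\bar{\boldsymbol P}$ is a $C^1$ diffeomorphism of $(0,\infty)^J$, and every water level is nondecreasing in every user's budget.

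*Proof:* See Appendix E. ∎

Independent users with independent, circularly symmetric Gaussian taps satisfy these hypotheses for any path losses and power delay profiles. For this standard model, the picture in [1] is thus correct for every number of users. The next result marks the limits of Theorems 1 and 3.

*Proposition 3:* In each of the following settings, some channel has an open set of budgets with at least two contact points.

a) Twelve independent Rayleigh users whose mean gains depend on the subcarrier.

b) Three users in model (2) with $f_1,f_2,f_3\le\delta$, for any prescribed $\delta>0$.

c) Two independent users with bounded densities on a single carrier.

*Proof:* See Appendix F. ∎

By a) and c), neither the flat profile nor (A1) can simply be dropped from Theorem 3. By b), no density bound extends Theorem 1 to three users.

### C. Shannon Capacity Regions

Now remove the restriction to orthogonal access. In each state and on each subcarrier, allow any nonnegative rates and powers with

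$$\sum_{j\in S}r_j\le\ln\Big(1+\sum_{j\in S}\gamma_jp_j\Big)\quad\text{for all }S\subset\{1,\dots,J\}.\tag{7}$$

Under individual average power budgets, the resulting average rates form the ergodic capacity region of the multiple-access channel [3]. Under a sum budget, they form that of the dual broadcast channel [2]. The subcarrier index is treated here as part of the fading state. Apply Definition 1 to these two regions.

*Theorem 4:* Assume oc-1), and replace oc-2) by the weaker condition that on each subcarrier the $J$ gains are almost surely distinct. Then, for any $J$, every budget has exactly one contact point for the Shannon capacity regions.

*Proof:* See Appendix G. ∎

This theorem applies to every channel constructed for Theorem 2 and Proposition 3.

## V. Numerical Examples

For Nakagami-$m$ fading, the peak density of the log-gain is $m^me^{-m}/\Gamma(m)$, which increases with $m$. It equals 0.368 at $m=1$, 0.964 at $m=6$, and 1.043 at $m=7$. By Theorem 1, two independent users with six-branch maximum-ratio combining of independent, identically distributed Rayleigh branches always have one contact point. With seven branches they may have more. For log-normal fading, the threshold is a standard deviation of $10/(\sqrt{2\pi}\ln10)\approx1.73$ dB.

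The profiles built for Theorem 1b) and Proposition 3a)–b) use many subcarriers and very large gain ratios. Multiple contacts also occur at ordinary signal-to-noise ratios (SNRs). Take $K=3$, the budget $(2,20)$, and constant noise levels

$$(n_{1,k})=(0.5,\ 0.5,\ 0.004),\qquad (n_{2,k})=(35,\ 35,\ 21).$$

Evaluating (3) gives:

| Levels | $(\varphi_1,\varphi_2)$, $k=1,2$ | $(\varphi_1,\varphi_2)$, $k=3$ | Rates |
|---|---|---|---|
| $\boldsymbol w=(1.5,\ 41)$ | (**0.648**, 0.487) | (7.394, **7.431**) | (2.197, 0.669) |
| $\boldsymbol w'=(2.004,\ 45)$ | (1.278, **1.309**) | (**10.458**, 10.296) | (6.217, 0.503) |

Both schedules spend exactly $(2,20)$, so both are contact points. Every subcarrier changes hands, and the rate of user 1 changes by a factor of 2.8. The received SNRs lie between $-5.5$ and 27 dB.

For small $\eta>0$, the pair $\boldsymbol w+\eta\mathbf 1$, $\boldsymbol w'-\eta\mathbf 1$ is a reversal with no ties, and $(2,20)$ lies strictly between its power vectors. By bounded convergence, these inequalities survive sufficiently weak fading. The same profile and budget therefore give at least two contact points under Rician fading with a large enough Rice factor.

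## VI. Conclusion

Power shares do not in general determine an efficient OFDM schedule. They do for two users whose conditional log-gain densities are at most 1, and this constant is sharp. They also do for any number of independent users who satisfy (A1) and have the same statistics on all subcarriers. With superposition coding, almost surely distinct gains suffice. Two cases are left open: Rayleigh fading with an arbitrary profile for $3\le J\le11$, and Rician fading with a flat profile beyond the cases covered by Theorems 1 and 3.

## Appendix: Proofs of Theorems, Propositions, and Lemmas

### A. Proof of Proposition 1

Properties (P2), (P4), and the bounds in (P1) follow directly from (3). Since ties among active users are null, dominated convergence makes $\bar{\boldsymbol P}$ and $\bar{\boldsymbol r}$ continuous. As $\max_jw_j\to\infty$, the winning indicator diverges in every state. It equals $\varphi(n_j+p_j,n_j)$ for the winner $j$, so the winner's power also diverges. Fatou's lemma gives (P3).

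Maximizing over the power shows that $w_j\alpha\ln(1+\gamma_jp/\alpha)-p\le\alpha\varphi_j$, with equality only at $p=\alpha p_j$. Hence, as in [1, Lemma 1], every policy satisfies

$$\boldsymbol w^T\bar{\boldsymbol r}-\mathbf 1^T\bar{\boldsymbol P}\le\mathbb E\sum_k\max_j\varphi(w_j,n_{j,k})<\infty.\tag{8}$$

Equality holds exactly when the policy has the greedy powers and rates almost surely. In particular, if $\boldsymbol w$ solves (5), then $\bar{\boldsymbol r}(\boldsymbol w)$ is a contact point with $\boldsymbol\mu=\boldsymbol w$.

Conversely, take a contact point with weight $\boldsymbol\mu$, and an uplink policy whose rates dominate it. Let $V(P)$ be the supremum of $\boldsymbol\mu^T\bar{\boldsymbol r}$ over $\mathcal C_D(P)$. This function is finite by (8), nondecreasing, and unbounded. It is concave because the rates in (1) are jointly concave in $(\alpha,p)$. So it has a supergradient $\lambda>0$ at $\mathbf 1^T\check{\boldsymbol P}$.

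The policy attains $V(\mathbf 1^T\check{\boldsymbol P})$. It therefore spends the whole sum budget and maximizes $\boldsymbol\mu^T\bar{\boldsymbol r}-\lambda\mathbf 1^T\bar{\boldsymbol P}$. By (8) it is greedy for $\boldsymbol w=\boldsymbol\mu/\lambda$. Every individual budget is tight, so $\boldsymbol w$ solves (5). Then $\boldsymbol\mu>\mathbf 0$ by (P1), and the contact point must equal $\bar{\boldsymbol r}(\boldsymbol w)$.

Suppose two solutions $\boldsymbol w,\boldsymbol w'$ have the same rates. The greedy policy for $\boldsymbol w'$ then attains equality in (8) for $\boldsymbol w$, so the two policies use the same powers almost surely. User $j$ transmits with positive probability, and on that event $w_j=p_j+n_j=w_j'$. The map is thus a continuous bijection. Its domain is compact by (P1) and (P3), so it is a homeomorphism.

### B. Proofs of Lemma 1 and Proposition 2

The set $\{\boldsymbol w\ge\mathbf 0:\bar{\boldsymbol P}(\boldsymbol w)\le\check{\boldsymbol P}\}$ is compact and contains $\mathbf 0$. By (P2), it is closed under coordinatewise maxima. A maximizer $\boldsymbol w^+$ of $\mathbf 1^T\boldsymbol w$ is therefore its greatest element. If $\bar P_j(\boldsymbol w^+)<\check P_j$, then (P1) and (P2) would allow a small increase of $w_j^+$ within the set. So $\boldsymbol w^+$ solves (5).

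The set $\{\bar{\boldsymbol P}(\boldsymbol w)\ge\check{\boldsymbol P}\}$ is closed, contains $\boldsymbol w^+$, consists of positive vectors, and is closed under minima. The symmetric argument shows that a minimizer $\boldsymbol w^-$ of $\mathbf 1^T\boldsymbol w$ is its least element and solves (5). This proves the lemma.

The roots in Algorithm 1 exist and are unique by (P1), (P3), and (P4). The update preserves order by (P2). The iterates from $\mathbf 0$ increase and stay below the solution of (5). For $M>1$, the iterates from a solution for the budget $M\check{\boldsymbol P}$ decrease. By continuity, both limits solve (5), so they coincide. The second starting point is at least $M\check{\boldsymbol P}/K$. For large $M$, the two sequences therefore enclose the iterates from any given start.

### C. Proof of Theorem 1

*Property C.1:* Let $J=2$ and $w_i\ge w_j$. A state won by user $i$ at $\boldsymbol w$ is also won by user $i$ at $c\boldsymbol w$ for all $c\ge1$.

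*Proof:* The function $D(c)=[\varphi(cw_i,n_i)-\varphi(cw_j,n_j)]/c$ has derivative $(p_i-p_j)/c^2$. Whenever $D(c)>0$, this derivative is nonnegative, because $p(w,t)$ is increasing in both arguments. So $D$ stays positive. □

*Part a).* Suppose (5) has two distinct solutions. If $w_1'>w_1$ and $w_2'\le w_2$, then (P2) and (P4) give $\bar P_1(\boldsymbol w')>\bar P_1(\boldsymbol w)$. The same holds with the users exchanged. So for any two-user channel, distinct solutions are strictly ordered, say $\boldsymbol w<\boldsymbol w'$. Put $c_j=w_j'/w_j$, and label the users so that $c_1\ge c_2>1$. Move from $\boldsymbol w$ to $c_2\boldsymbol w$, and then raise the first level to reach $\boldsymbol w'$.

If $w_1\ge w_2$, user 1 keeps all its states by Property C.1 and spends more in each, a contradiction. Let then $w_1<w_2$, and define

$$Y(\boldsymbol v):=\bar P_1(\boldsymbol v)/w_1+\bar P_2(\boldsymbol v)/w_2 .$$

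We show that $Y(\boldsymbol w')>Y(\boldsymbol w)$, which is again a contradiction.

*Step 1: common scaling.* Compare $e^s\boldsymbol w$ with $e^{s+\Delta}\boldsymbol w$, where $s\ge0$ and $0<\Delta<1$. Fix a subcarrier and condition on $\gamma_1$. At $e^s\boldsymbol w$, a state won by user $j$ contributes $e^s-n_j/w_j$ to $Y$. User 2 loses no state, by Property C.1. If user 1 is inactive at $s$, no contribution decreases.

Suppose user 1 is active at $s$. User 2 then wins exactly when $\ln\gamma_2$ exceeds

$$\xi(s)=\psi^{-1}\Big(\frac{w_1}{w_2}\,\psi\big(s+\ln(w_1\gamma_1)\big)\Big)-s-\ln w_2 .$$

The first term increases with $s$, so $\xi(s)-\xi(s+\Delta)\le\Delta$. By the density bound, the winner changes with conditional probability at most $\Delta$. A change loses at most $e^s-n_1/w_1$, and every other state gains at least $e^s\Delta$. The conditional mean increment is thus at least

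$$(1-\Delta)e^s\Delta-\Delta\Big(e^s-\frac{n_1}{w_1}\Big)=\Delta\frac{n_1}{w_1}-e^s\Delta^2 .$$

Sum over a uniform partition of $[0,\ln c_2]$ and let $\Delta\to0$. This gives

$$Y(c_2\boldsymbol w)-Y(\boldsymbol w)\ge\ln c_2\sum_k\mathbb E\Big[\frac{n_{1,k}}{w_1}1\{n_{1,k}<w_1\}\Big],$$

which is positive because $\bar P_1(\boldsymbol w)>0$.

*Step 2: raising the first level.* Only states that pass from user 2 to user 1 could lower $Y$. In such a state $\varphi_1\ge\varphi_2$ at $\boldsymbol w'$, and the candidate power $p_2$ is unchanged. If $w_1'\le w_2'$, then (4) gives $p_1/w_1'\ge p_2/w_2'$, and $c_1\ge c_2$ yields $p_1/w_1\ge p_2/w_2$. If $w_1'>w_2'$, then $p_1\ge p_2$, and $w_1<w_2$ yields the same inequality. Hence $Y(\boldsymbol w')\ge Y(c_2\boldsymbol w)$, and part a) follows.

*Part b).* Sufficiency follows from a). For necessity we use two kinds of limiting subcarriers, defined for general $J$. For $i<j$, $x\in\mathbb R$, and $c>0$, let $\boldsymbol T^{ij}_x(\boldsymbol z)$ and $\boldsymbol S^{ij}_c(\boldsymbol z)$ vanish outside coordinates $i$ and $j$, where they equal

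$$\boldsymbol T^{ij}_x:\ \Big(z_iF_j(x-\ln z_j),\ \ \mathbb E[z_j-e^{x-X_j}]^+\Big),$$

$$\boldsymbol S^{ij}_c:\ \big(z_i1\{z_i>cz_j\},\ \ z_j1\{z_i<cz_j\}\big).$$

*Property C.2:* Suppose a finite positive combination of these maps has a reversal $\mathbf 0<\boldsymbol z<\boldsymbol z'$, and neither point lies on a hyperplane $z_i=cz_j$ of an $\boldsymbol S$ term. Then model (2) has a reversal for some $K$ and some profile.

*Proof:* Put $w_l=L^lz_l$ for all $l$, and let $L\to\infty$. On a subcarrier assigned to the pair $(i,j)$, set $g_l=L^{-l-1}$ for $l\ne i,j$. These other users are eventually inactive in every state.

First take $g_i=L^{1-i}$ and $g_j=e^{-x}L^{-j}$. Then $p_i/L^i\to z_i$, and eventually $0<\varphi_i=O(L^i\ln L)=o(L^j)$. Also $\varphi_j=L^jz_j\psi([\ln z_j+X_j-x]^+)$. So user $j$ eventually wins if $X_j>x-\ln z_j$, and user $i$ wins otherwise. By bounded convergence, the vector of mean powers, with coordinate $l$ divided by $L^l$, tends to $\boldsymbol T^{ij}_x(\boldsymbol z)$.

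Next take $g_i=L^{-i}\exp(L^j)$ and $g_j=L^{-j}\exp(cL^i)$. Then $\varphi_i\sim L^{i+j}z_i$ and $\varphi_j\sim L^{i+j}cz_j$, so the same vector tends to $\boldsymbol S^{ij}_c(\boldsymbol z)$.

The inequalities in (6) are strict. The coefficients of the combination may therefore be made rational, and then integer by scaling. Use that many subcarriers of each kind, and take $L$ large. □

Now suppose $f_2>1$ on a set of positive measure, relabeling the users if needed. There is an $x$ at which $F_2$ has a derivative $d>1$. Put $F=F_2(x)$ and choose $v\in(1,d)$. Since $d-vF-(1-F)\ge d-v>0$, there is a $b$ with $1-F<b<d-vF$. Consider

$$\boldsymbol T^{12}_x+b\Delta\,\boldsymbol S^{12}_c,\qquad \boldsymbol z=(1,1),\qquad \boldsymbol z'=(e^{v\Delta},e^\Delta),\qquad 1<c<e^{(v-1)\Delta}.$$

From $\boldsymbol z$ to $\boldsymbol z'$, the two coordinates change by $(vF-d+b)\Delta+o(\Delta)$ and $(1-F-b)\Delta+o(\Delta)$. Both are negative for small $\Delta$. Property C.2 and Lemma 1 complete the proof.

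### D. Proof of Theorem 2

A singleton is obtained from Theorem 1 with independent log-gains uniform on $[0,1]$. Assume that $Z$ has at least two points.

*Two families of ties.* Let $\boldsymbol w(s)=(1+s,\,4+3s)$. Let $\boldsymbol n(\sigma,t)$ be the state in which both indicators equal $t$ at $\boldsymbol w(\sigma)$. At $\sigma=0$, (4) shows that $r_1/r_2$ and $p_2/p_1$ both tend to 2 as $t\to0$, and both tend to 4 as $t\to\infty$. So there are $t_a<t_b$ with

$$r_1<3r_2,\ \ p_2<3p_1\ \text{ at }t_a;\qquad r_1>3r_2,\ \ p_2>3p_1\ \text{ at }t_b.\tag{9}$$

Take short closed intervals $I_a,I_b$ around $t_a,t_b$, and a small $\epsilon>0$. Call $\boldsymbol n(\sigma,t)$ with $|\sigma|\le\epsilon$ an *a-state* if $t\in I_a$, and a *b-state* if $t\in I_b$. By continuity, both users are active and the respective inequalities (9) hold in these states at every $\boldsymbol w(s)$ with $|s|\le\epsilon$.

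The derivative of $\varphi_1-\varphi_2$ in $s$ is $r_1-3r_2$. As $s$ increases through $\sigma$, an a-state therefore passes from user 1 to user 2, and a b-state passes the other way. The Jacobian of $(\sigma,t)\mapsto(\ln n_1,\ln n_2)$ has modulus $|r_1-3r_2|/(p_1p_2)\ne0$. This map is thus a diffeomorphism on each of the two small rectangles.

*The fading law.* Give the a-states the measure $A(\sigma)\,d\sigma\,dt/|I_a|$, and the b-states the measure $B(\sigma)\,d\sigma\,dt/|I_b|$. The positive continuous functions $A,B$ are chosen below. Add unit mass of *c-states*, with $n_1$ uniform on a short interval around $n_1(0,t_b)$ and $n_2$ independently uniform on $[5,6]$. User 1 wins all c-states at $\boldsymbol w(s)$ for $|s|\le\epsilon$. The total measure has a bounded density and compact support. Normalizing it only rescales all powers and rates, so we leave it unnormalized.

Let $p_j^a(s)$ and $p_j^b(s)$ be the averages of $p(w_j(s),t)$ over $I_a$ and $I_b$. Put

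$$a_1(s)=\int_s^\epsilon A+\int_{-\epsilon}^sB,\qquad a_2(s)=\int_{-\epsilon}^sA+\int_s^\epsilon B .$$

Accounting for the rise of the levels and for the states that change hands, we obtain

$$\frac{d}{ds}\bar{\boldsymbol P}(\boldsymbol w(s))=\begin{pmatrix}1+a_1\\3a_2\end{pmatrix}-M\begin{pmatrix}A\\B\end{pmatrix},\qquad M=\begin{pmatrix}p_1^a&-p_1^b\\-p_2^a&p_2^b\end{pmatrix}.\tag{10}$$

By (9), $\det M>0$. So $M^{-1}$ has positive entries, which stay bounded as $\epsilon\to0$.

Map $Z$ affinely so that its extreme points are $\pm\epsilon$. Take a $C^1$ function $\chi$ with zero set exactly $Z$, scaled so that $M^{-1}(1,-\chi')^T>\mathbf 0$ on $[-\epsilon,\epsilon]$. Define $A$ and $B$ by

$$\begin{pmatrix}A\\B\end{pmatrix}=M^{-1}\begin{pmatrix}1\\-\chi'\end{pmatrix}+M^{-1}\begin{pmatrix}a_1\\3a_2\end{pmatrix}.$$

The last term is a positive linear operator applied to $(A,B)$, with norm $O(\epsilon)$ on continuous functions. For small $\epsilon$, the Neumann series gives a positive continuous solution. With $\check{\boldsymbol P}:=\bar{\boldsymbol P}(\boldsymbol w(-\epsilon))>\mathbf 0$, equation (10) yields

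$$\bar{\boldsymbol P}(\boldsymbol w(s))=\check{\boldsymbol P}+(0,\chi(s))^T,\qquad |s|\le\epsilon .$$

Thus, for $|s|\le\epsilon$, the vector $\boldsymbol w(s)$ solves (5) exactly when $s\in Z$.

*No other solutions.* If a solution has $w_2=w_2(s)$ with $|s|\le\epsilon$, then $w_1=w_1(s)$ by (P4). Distinct solutions are strictly ordered (Appendix C). It remains to exclude $\boldsymbol w<\boldsymbol w(-\epsilon)$ and $\boldsymbol w>\boldsymbol w(\epsilon)$. Define the cost of a state as $3p_1$ if user 1 wins, $p_2$ if user 2 wins, and zero otherwise. The total cost $3\bar P_1+\bar P_2$ is the same at all solutions.

At $\boldsymbol w(-\epsilon)$, almost every state has cost $\max(3p_1,p_2)>0$, by (9). Every smaller $\boldsymbol w$ therefore has strictly smaller total cost.

At $\boldsymbol w(\epsilon)$, almost every a-state and b-state has cost $\min(3p_1,p_2)$. Its cost is strictly larger at every larger $\boldsymbol w$. The same holds for a c-state that user 1 keeps. If user 2 takes a c-state, its indicator is at least $t=\varphi(w_1(\epsilon),n_1)$. This $t$ is close to $t_b$, so the new cost is at least $p(w_2(\epsilon),t)>3p(w_1(\epsilon),t)$, and the right side is the old cost. Every larger $\boldsymbol w$ thus has strictly larger total cost.

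The solution set is exactly $\boldsymbol w(Z)$, and Proposition 1 completes the proof.

### E. Proof of Theorem 3

All subcarriers contribute equally, so take $K=1$ and absorb $g_j$ into $X_j$. Fix $\boldsymbol w>\mathbf 0$, and put $\kappa_j=-h_j'/h_j$. By (A1), $\kappa_j$ is nonnegative and nondecreasing. Since $h_j=(\ln F_j)'$ is integrable at $+\infty$, $\kappa_j$ is eventually positive and $h_j$ decays at least exponentially.

*The Jacobian.* Let $x_j(t)=\psi^{-1}(t/w_j)-\ln w_j$ be the log-gain at which user $j$ has indicator $t$. With $p_j(t)$ and $q_j(t)$ as in (4),

$$\partial x_j/\partial t=1/p_j,\qquad w_j\,\partial x_j/\partial w_j=-q_j .$$

Below, $h_j$ and $\kappa_j$ are evaluated at $x_j(t)$. The largest indicator has distribution function $G(t)=\prod_jF_j(x_j(t))$, with $G(0)>0$. User $j$ wins with an indicator in $dt$ with probability

$$\pi_j(dt)=\frac{h_jG}{p_j}\,dt,\qquad\text{and}\qquad\sum_j\pi_j\big((0,\tau]\big)=G(\tau)-G(0).$$

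Hence $\bar P_j=\int_0^\infty h_jG\,dt>0$, and

$$H_{ji}:=w_i\frac{\partial\bar P_j}{\partial w_i}=\int_0^\infty\big(1\{i=j\}\kappa_ih_i-h_jh_i\big)\,q_iG\,dt.\tag{11}$$

To justify (11), substitute $x=x_i(t)$, so that $q_i\,dt=w_i(x+\ln w_i)\,dx$ on $x>-\ln w_i$. We have $G\le1$ and $h_j\le h_j(-\ln w_j)$. Locally uniformly in $\boldsymbol w$, the integrand is therefore bounded by a constant times $(|h_i'(x)|+h_i(x))(1+|x|)$. This bound is integrable on right half-lines, because $h_i$ is monotone and decays exponentially. So the right side of (11) is continuous in $\boldsymbol w$. Fubini's theorem along coordinate segments then shows that $\bar{\boldsymbol P}$ is $C^1$ with these derivatives.

*A positive left multiplier.* The off-diagonal entries of $H$ are negative. Let $u_j:=\pi_j((0,\infty))/\bar P_j$, the reciprocal of user $j$'s mean power given that it wins. We prove that $\boldsymbol u^TH>\mathbf 0$.

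The function $u_jp_j(t)-1$ is increasing and has zero $\pi_j$-integral. Its integral over any $(0,\tau]$ is therefore nonpositive. Summing over $j$ gives

$$\Theta(\tau):=\sum_ju_j\int_0^\tau h_jG\,dt=\sum_j\int_0^\tau u_jp_j\,d\pi_j\le G(\tau)-G(0)<G(\tau).\tag{12}$$

Write $h_i$ at $t$ as $\int_t^\infty(\kappa_ih_i/p_i)(\tau)\,d\tau$. Tonelli's theorem, the monotonicity of $q_i$, and (12) give

$$\int h_iq_i\,d\Theta=\int_0^\infty\frac{\kappa_ih_i}{p_i}(\tau)\int_0^\tau q_i\,d\Theta\,d\tau\le\int_0^\infty\frac{\kappa_ih_iq_i}{p_i}\,\Theta\,d\tau<\int\kappa_iq_i\,d\pi_i .$$

The last integral is finite by the integrability noted above. From (11) we now obtain

$$\sum_ju_jH_{ji}=u_i\int\kappa_iq_ip_i\,d\pi_i-\int h_iq_i\,d\Theta>\int\kappa_iq_i\,(u_ip_i-1)\,d\pi_i\ge0 .$$

The final step is Chebyshev's association inequality: both $\kappa_iq_i$ and $u_ip_i-1$ are nondecreasing in $t$, and the second has zero integral.

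*Global invertibility.* The matrix $\operatorname{diag}(\boldsymbol u)H$ thus has a positive diagonal and is strictly diagonally dominant by columns. So all principal minors of the Jacobian of $\bar{\boldsymbol P}$ are positive. The Gale–Nikaido theorem [11] states that a differentiable map on a rectangle is injective if its Jacobian has this property everywhere. Lemma 1 shows that $\bar{\boldsymbol P}$ maps onto $(0,\infty)^J$, and the inverse function theorem makes it a diffeomorphism. Finally, $\boldsymbol w^-=\boldsymbol w^+$ in Lemma 1 shows that its inverse preserves order.

### F. Proof of Proposition 3

*a)* Give users $2,\dots,12$ a common profile and a common water level. They act as one user whose gain is the maximum of eleven, and by symmetry they share its average power equally. It suffices to find a reversal in this two-user system. With $y=e^x$, the logarithm of the maximum of eleven unit exponentials has density $11ye^{-y}(1-e^{-y})^{10}$. At $e^{-y}=0.06$, this equals

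$$0.66\cdot\ln(50/3)\cdot0.94^{10}>0.66\cdot2.8134\cdot0.5386>1 .$$

The proof of Theorem 1b) now supplies the reversal.

*b)* Let each $X_j$ be uniform on $[0,1/\delta]$. Take $\boldsymbol z=\mathbf 1$, $\boldsymbol z'=(e^{4\Delta/\delta},e^\Delta,e^{3\Delta/\delta})$, and $1<c<e^{\Delta/\delta}$. Consider

$$\boldsymbol T^{12}_\Delta+\boldsymbol T^{23}_{1/\delta}+\tfrac12\delta\Delta\,\boldsymbol S^{13}_c .$$

Up to $O(\Delta^2)$, the changes of the three terms from $\boldsymbol z$ to $\boldsymbol z'$ are at most

$$(-\delta\Delta,\ \Delta,\ 0),\qquad(0,\ -2\Delta,\ 0),\qquad(\tfrac12\delta\Delta,\ 0,\ -\tfrac12\delta\Delta).$$

Their sum is negative in every coordinate, so Property C.2 applies for small $\Delta$.

*c)* Use the notation of Appendix D, with $p_j^a=p(w_j(0),t_a)$ and $p_j^b=p(w_j(0),t_b)$. Independently for each user, let $n_j$ equal $n_j(0,t_a)$ with probability $\theta$, and $n_j(0,t_b)$ otherwise. The two mixed states are not tied at $\boldsymbol w(0)$. From $\boldsymbol w(-\epsilon)$ to $\boldsymbol w(\epsilon)$, the powers therefore change by

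$$-\theta^2p_1^a+(1-\theta)^2p_1^b+O(\epsilon),\qquad \theta^2p_2^a-(1-\theta)^2p_2^b+O(\epsilon).$$

By (9), we can choose $\theta$ with $p_1^b/p_1^a<\theta^2/(1-\theta)^2<p_2^b/p_2^a$. This gives a reversal for small $\epsilon$. No state is tied at $\boldsymbol w(\pm\epsilon)$. The reversal thus survives when each gain is multiplied by an independent factor uniform on a sufficiently short interval around 1.

### G. Proof of Theorem 4

*The optimal policy.* Following [3], define for each state and subcarrier

$$U_j(y)=\frac{w_j}{1+y}-n_j,\qquad I_j(\boldsymbol w)=\Big\{y\ge0:U_j(y)>\max\big(0,\max_{i\ne j}U_i(y)\big)\Big\}.$$

The $U_j$ are affine in $1/(1+y)$, with distinct negative intercepts. Hence the nonempty $I_j$ are consecutive intervals starting at 0, in strictly decreasing order of $w_j$. Give user $j$ power $n_j|I_j|$ and rate $\int_{I_j}dy/(1+y)$. These are successive decoding rates, so they satisfy (7).

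Consider any other allocation satisfying (7). Sort the users with positive power by nonincreasing $w_j$, and lay out consecutive intervals $Q_j$ of lengths $\gamma_jp_j$ from 0. Users with zero power have zero rate and empty $Q_j$. Summation by parts in the nested constraints (7) gives

$$\sum_j(w_jr_j-p_j)\le\sum_j\int_{Q_j}U_j\,dy\le\int_0^\infty\max\big(0,\max_jU_j\big)\,dy\le\sum_j\varphi(w_j,n_j).$$

Our allocation makes the first two inequalities equalities. Conversely, equality in the second forces $Q_j=I_j$ up to null sets. The users with positive power then have distinct positive weights, so equality in the first forces the rates above. The maximizer is thus unique.

Let $\bar{\boldsymbol r}(\boldsymbol w)$ and $\bar{\boldsymbol P}(\boldsymbol w)$ now denote the averages of this policy. The constraints (7) are convex in the rates and powers. The supergradient argument of Appendix A therefore applies unchanged: the contact points are exactly the vectors $\bar{\boldsymbol r}(\boldsymbol w)$ with $\boldsymbol w$ solving (5).

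*Existence.* We have $n_j|I_j|\le w_j$. Each $|I_j|$ is continuous in $\boldsymbol w$, because ties occur at only finitely many $y$. This gives (P1), and (P2) is immediate. Since $\sum_j|I_j|=\max_j[w_j\gamma_j-1]^+$, Fatou's lemma gives (P3). Lemma 1 supplies a solution.

*Uniqueness.* Let $\boldsymbol w\ne\boldsymbol w'$ be two solutions, labeled so that $d:=\max_j(w_j'-w_j)>0$. Let $S$ be the set of users attaining $d$. For $j\in S$, the function $U_j$ rises at least as much as every competitor, so $I_j(\boldsymbol w)\subset I_j(\boldsymbol w')$. Put

$$D_{\boldsymbol w}(y)=\max_{j\in S}U_j(y)-\max\big(0,\max_{i\notin S}U_i(y)\big).$$

Then $\sum_{j\in S}|I_j(\boldsymbol w)|=|\{D_{\boldsymbol w}>0\}|$. By the choice of $S$, there is an $\eta>0$ with $D_{\boldsymbol w'}\ge D_{\boldsymbol w}+\eta/(1+y)$.

On some subcarrier, with positive probability, a user in $S$ transmits at $\boldsymbol w$. In such a state, $D_{\boldsymbol w}$ is continuous, positive somewhere, and negative for large $y$. It vanishes at $y_0=\sup\{D_{\boldsymbol w}>0\}$, so $D_{\boldsymbol w'}$ is positive near $y_0$. Hence $\sum_{j\in S}|I_j|$ grows strictly in this state, while no $|I_j|$ with $j\in S$ decreases in any state. It follows that $\sum_{j\in S}\bar P_j(\boldsymbol w')>\sum_{j\in S}\bar P_j(\boldsymbol w)$, contradicting (5).
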